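# Frequency Response of Interval Systems: Short Proofs of the Twelve-Vertex Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a real interval transfer function at a frequency where no denominator vanishes. L. Wang showed that if twelve prescribed vertex transfer functions have positive real part there, then one of them minimizes the real part over the whole family. We prove this in a few lines, using only the signs of two products and the concavity of a quadratic. The proof also covers the value zero, and an example shows that the statement fails for negative values. For proper families with fixed denominator degree and Hurwitz vertex denominators, the same quadratic and a known Wronskian inequality give a short proof of Wang's results on the index of strict positive realness.

## 1 Introduction

By Kharitonov's theorem [1], four vertex polynomials decide whether a real interval polynomial is Hurwitz stable. Similar finite tests exist for interval transfer functions, whose vertex numerators and denominators form sixteen quotients. Eight of these decide strict positive realness [2, 3], and the sixteen decide it after a real constant has been added [2].

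The main theorem of Wang [4, Theorem 1] concerns a single frequency at which no denominator vanishes. If the least real part among twelve prescribed quotients is positive, it is the least real part in the family. For proper families with fixed denominator degree and Hurwitz vertex denominators, a second set of twelve quotients gives the infimum over all frequencies when that infimum is negative [4, Theorems 3 and 4].

The proof of the main theorem in [4] introduces an auxiliary family of complex polynomials. It establishes their stability through the zero exclusion principle, the geometry of an octagonal value set, and a phase-derivative formula on the edges. The second result needs another octagon and a three-part characterization of strict positive realness from [2]. In [5], twelve-vertex tests over all frequencies are deduced from vertex stability theorems for complex combinations of two interval polynomials.

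In this paper we work directly with the quadratic (2) below, which is a sum of two terms in disjoint variables. The main theorem then needs no stability theory and no lemma (Section 3). The result over all frequencies needs, in addition, one derivative identity, the minimum principle and one short lemma (Section 4). None of these proofs uses Kharitonov's theorem or a continuation argument.

Several ingredients are borrowed. The rectangles of Section 2 are due to Dasgupta [6]. Lemma 1 is the Wronskian step in the proof of Kharitonov's theorem by Elsinger, Stefan and Welters [7], which builds on the Bezoutian proof of Willems and Tempo [8]. Turning a bound on a real part into the stability of a complex polynomial is a device used in [2, 4]. Our contribution is the direct selection of the vertices from (2) and (4).

## 2 Preliminaries

Let $K^m$ and $K^n$ be the families of real polynomials

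$$g(s)=\sum_{r=0}^m a_rs^r,\quad a_r\in[a_r^-,a_r^+],\qquad\qquad f(s)=\sum_{r=0}^n b_rs^r,\quad b_r\in[b_r^-,b_r^+].$$

The vertex numerators are $g_{ik}=E_i+O_k$, $i,k\in\{1,2\}$, where

$$\begin{aligned}
E_1&=a_0^-+a_2^+s^2+a_4^-s^4+\cdots, & O_1&=a_1^-s+a_3^+s^3+a_5^-s^5+\cdots,\\
E_2&=a_0^++a_2^-s^2+a_4^+s^4+\cdots, & O_2&=a_1^+s+a_3^-s^3+a_5^+s^5+\cdots.
\end{aligned}$$

The vertex denominators $f_{pq}$ are formed in the same way from the $b_r^\pm$. We give $g_{ik}/f_{pq}$ the index $(ikpq)$. The three index sets listed in [4] can be described as follows:

- $I_1$ consists of the twelve indices with $i\ne p$ or $k\ne q$.
- $I_3$ consists of the twelve indices with $i=p$ or $k=q$.
- $I_2=I_1\cap I_3$ consists of eight indices.

Write $j=\sqrt{-1}$. Since the coefficients are real, replacing $\omega$ by $-\omega$ conjugates all values at $j\omega$. In the proofs we may therefore take $\omega\ge0$. Put

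$$g(j\omega)=x+jy,\quad f(j\omega)=u+jv,\qquad g_{ik}(j\omega)=x_i+jy_k,\quad f_{pq}(j\omega)=u_p+jv_q .$$

Comparing term by term shows that $(x,y,u,v)$ lies in the box

$$B=[x_1,x_2]\times[y_1,y_2]\times[u_1,u_2]\times[v_1,v_2]. \tag{1}$$

The quotient with index $(ikpq)$ gives the corner $(x_i,y_k,u_p,v_q)$. The families are convex, so every point of $B$ occurs.

For real $\beta$ define

$$Q_\beta=u(x-\beta u)+v(y-\beta v). \tag{2}$$

Whenever $f(j\omega)\ne0$,

$$Q_\beta=|f(j\omega)|^2\left(\Re\frac{g(j\omega)}{f(j\omega)}-\beta\right). \tag{3}$$

## 3 The Real Part at a Fixed Frequency

No assumption on degrees or stability is made in this section.

**Theorem 1.** Fix $\omega\in\mathbb R$ with $0\notin K^n(j\omega)$, and suppose that

$$\beta:=\min_{(ikpq)\in I_1}\Re\frac{g_{ik}(j\omega)}{f_{pq}(j\omega)}\ \ge\ 0 .$$

Then

$$\min_{g\in K^m,\ f\in K^n}\Re\frac{g(j\omega)}{f(j\omega)}=\beta .$$

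*Proof.* The vertices belong to the family, so by (3) it suffices to show that $Q_\beta\ge0$ on $B$. Suppose that $Q_\beta<0$ at some point. Then one of the two terms of (2) is negative. By symmetry, let it be $u(x-\beta u)$.

- If $u>0>x-\beta u$, replace $(x,u)$ by $(x_1,u_2)$.
- If $u<0<x-\beta u$, replace $(x,u)$ by $(x_2,u_1)$.

Since $\beta\ge0$, each factor keeps its sign and does not decrease in absolute value. Hence this term does not increase.

The other term, $v(y-\beta v)$, is affine in $y$ and concave in $v$. So we can move $y$, and then $v$, to an endpoint without increasing it.

We have reached a corner with $i\ne p$ at which $Q_\beta<0$. Its index lies in $I_1$, contrary to the definition of $\beta$. ∎

The case $\beta>0$ is [4, Theorem 1]. Taking infima over frequencies gives the following statement, which includes the bounded-band version in [4].

**Corollary 1.** Let $\Omega\subset\mathbb R$ be nonempty, with $0\notin K^n(j\omega)$ for all $\omega\in\Omega$. If the minimum of $\inf_{\omega\in\Omega}\Re\,[g(j\omega)/f(j\omega)]$ over the quotients indexed by $I_1$ is nonnegative, then it is also the minimum over the whole family.

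When only the sign is wanted, eight vertices are enough. This is [4, Theorem 2].

**Theorem 2.** Fix $\omega\in\mathbb R$ with $0\notin K^n(j\omega)$. Then $\Re\,[g(j\omega)/f(j\omega)]>0$ throughout the family if and only if this holds for the quotients indexed by $I_2$.

*Proof.* We show that $Q_0=xu+yv$ is positive on $B$ if it is positive at the corners indexed by $I_2$. One of the intervals $[u_1,u_2]$, $[v_1,v_2]$ omits zero. Exchanging $(x,u)$ with $(y,v)$, or negating $(y,v)$, preserves both $Q_0$ and $I_2$. So we may assume $v_1>0$. Let $c$ be the minimum of $xu$ on $B$. Then

$$Q_0/v\ \ge\ c/v+y_1 .$$

If $c\le0$, then $c$ equals $x_1u_2$ or $x_2u_1$, and the right side is least at $v=v_1$. If $c>0$, then $x$ and $u$ have one common sign throughout $B$. In that case $c$ equals $x_1u_1$ or $x_2u_2$, and the right side is least at $v=v_2$. In both cases $Q_0/v$ attains its minimum at a corner indexed by $I_2$. ∎

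**Example 1.** The sign condition in Theorem 1 cannot be dropped, even if all sixteen vertices are used. Take $g=-1$, $f=2s+b_0$ with $b_0\in[1,3]$, and $\omega=1$. The real part is $-b_0/(b_0^2+4)$. Its vertex values are $-1/5$ and $-3/13$, while $b_0=2$ gives the smaller value $-1/4$.

## 4 Extensions and Applications

From now on the family is proper and its denominators have fixed degree: $m\le n$ and $0\notin[b_n^-,b_n^+]$. A real or complex polynomial is *Hurwitz* if all its zeros have negative real part.

### 4.1 The Index of Strict Positive Realness

**Lemma 1** (cf. [7]). Let $\xi_1,\xi_2,\eta_1,\eta_2$ be real polynomials. Suppose that each of the four functions $\xi_p(t)+j\eta_q(t)$ equals $h(jt)$ for some nonconstant Hurwitz polynomial $h$. Then, for every real $t$, the closed rectangle with corners $\xi_p(t)+j\eta_q(t)$ omits $0$. The rectangle may be degenerate.

*Proof.* If $h(jt)=\xi(t)+j\eta(t)$ and $h$ has zeros $s_r$, then

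$$\xi\eta'-\xi'\eta=\Re\big[h'(jt)\,\overline{h(jt)}\big]=|h(jt)|^2\sum_r\Re\frac1{jt-s_r}>0 .$$

The left side is bilinear in $(\xi,\eta)$. It therefore stays positive when $\xi$ is any convex combination of $\xi_1,\xi_2$ and $\eta$ is any convex combination of $\eta_1,\eta_2$. Such $\xi$ and $\eta$ have no common real zero. ∎

Define

$$\gamma_0=\min_{(ikpq)\in I_3}\ \inf_{\omega\in\mathbb R}\Re\frac{g_{ik}(j\omega)}{f_{pq}(j\omega)},\qquad
\gamma_1=\inf_{g\in K^m,\ f\in K^n}\ \inf_{\omega\in\mathbb R}\Re\frac{g(j\omega)}{f(j\omega)} .$$

**Theorem 3.** Let $m\le n$ and $0\notin[b_n^-,b_n^+]$, and let the four $f_{pq}$ be Hurwitz. Then $0\notin K^n(j\omega)$ for all real $\omega$, and

$$\min(\gamma_0,0)\le\gamma_1\le\gamma_0 .$$

*Proof.* If $n=0$, the quotient $a_0/b_0$ is monotone in each variable. It is then minimized by some $g_{i1}/f_{p1}$, so $\gamma_1=\gamma_0$.

Let $n\ge1$. Lemma 1, applied to the $f_{pq}$, gives $0\notin K^n(j\omega)$. The upper bound is immediate. For the lower bound, suppose that at some $\omega\ge0$ the least real part $\mu$ in the family satisfies $\mu<\min(\gamma_0,0)$.

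*Step 1: the minimum is attained between two vertices indexed by $I_3$.* By (3), $Q_\mu$ has minimum $0$ on $B$. At a minimizer,

$$u(x-2\mu u)+v(y-2\mu v)=Q_\mu-\mu(u^2+v^2)>0. \tag{4}$$

Suppose that the first term on the left is positive. Its two factors are $\partial Q_\mu/\partial x$ and $\partial Q_\mu/\partial u$, so these derivatives are both positive or both negative. Minimality forces $(x,u)=(x_i,u_i)$, with $i=1$ or $i=2$ respectively. Since $Q_\mu$ is affine in $y$, we may also take $y$ to be an endpoint $y_k$. Set $G=g_{ik}$, $F_1=f_{i1}$ and $F_2=f_{i2}$.

If instead the second term is positive, the symmetric argument gives $G=g_{ik}$, $F_1=f_{1k}$ and $F_2=f_{2k}$.

In both cases:

- $G/F_1$ and $G/F_2$ are indexed by $I_3$.
- $F_1(jt)$ and $F_2(jt)$ have the same real part for all real $t$, or the same imaginary part for all real $t$.
- For some $z$ on the segment from $F_1(j\omega)$ to $F_2(j\omega)$, the number $w=G(j\omega)/z$ has real part $\mu$. In particular $w\ne0$.

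*Step 2: this contradicts Lemma 1.* Each $G/F_r$ is analytic on the closed right half-plane, including infinity. By the minimum principle for harmonic functions, its real part there is at least $\gamma_0>\Re w$. It therefore omits the value $w$, also at infinity. Hence the polynomials

$$h_r=F_r-G/w,\qquad r=1,2,$$

are Hurwitz of degree $n$. On the imaginary axis they share their real part or their imaginary part. By Lemma 1, the segment from $h_1(j\omega)$ to $h_2(j\omega)$ omits $0$. But this segment contains $z-G(j\omega)/w=0$, a contradiction. ∎

**Corollary 2.** Assume the hypotheses of Theorem 3.

1. If $\gamma_0\le0$, then $\gamma_1=\gamma_0$.
2. If $\gamma_0\ge0$, then $\gamma_1\ge0$ and
$$\gamma_1=\min_{(ikpq)\in I_1}\ \inf_{\omega\in\mathbb R}\Re\frac{g_{ik}(j\omega)}{f_{pq}(j\omega)} .$$

*Proof.* Part 1 and the inequality in part 2 follow from Theorem 3. That inequality allows us to apply Corollary 1 with $\Omega=\mathbb R$. ∎

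Thus the infimum over $g$ and $f$ is attained at a vertex, and Corollary 2 contains Theorems 3 and 4 of [4].

### 4.2 The Circle Criterion for Interval Plants

Assume the hypotheses of Theorem 3, and let $\kappa>0$ satisfy $1/\kappa+\gamma_0>0$. Then every member of the family satisfies

$$\Re\left(\frac1\kappa+\frac{g(j\omega)}{f(j\omega)}\right)\ \ge\ \frac1\kappa+\min(\gamma_0,0)\ >\ 0\qquad\text{for all }\omega\in\mathbb R .$$

This is the frequency condition of the circle criterion for the sector $[0,\kappa]$, on which the absolute stability result [4, Theorem 7] rests. The criterion also requires every $f\in K^n$ to be Hurwitz, which follows from Kharitonov's theorem.

## 5 Conclusions

We have derived both twelve-vertex results of [4] from the quadratic (2). At a nonnegative level, a negative term of (2) sends one numerator coordinate and the matching denominator coordinate to opposite endpoints. This gives $I_1$, and concavity finishes the proof. At a negative minimum, identity (4) sends such a pair to matching endpoints. This gives $I_3$, and under the degree and stability assumptions of Theorem 3 the Wronskian inequality rules out any value below $\gamma_0$.
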